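# Covering Numbers and the Nearest Neighbor Risk under Multivariate Laplace Noise: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth densities in $\mathbb R^d$, the risk $R_m$ of the nearest neighbor rule typically approaches its limit $R_\infty$ at the rate $m^{-2/d}$. Covering numbers give better rates when the support is small. Rizk, who studied the rule for unbounded support, left open how they could be used in that case.

We give a class of examples with support $\mathbb R^d$, $d\ge3$, in which covering numbers still control the risk. The pattern is an arbitrarily labelled signal in a bounded set $A$, plus independent isotropic multivariate Laplace noise of unit scale. Without any smoothness assumption,
$$|R_m-R_\infty|\le 8\varepsilon^2+\frac{14\,d\,\mathcal N(\varepsilon,A)}{m}\qquad\text{for all }m\ge 1,\ \varepsilon>0,$$
where $\mathcal N$ is the covering number.

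We prove three lower bounds. First, for sets satisfying a homogeneity condition with exponent $s\le d-3$, the optimized bound has the exact worst-case order. For an $s$-dimensional unit cube this order is $\min\{1,(d/m)^{2/(s+2)}\}$, uniformly in $d\ge s+3$ and $m$. Second, for two-point signals of unknown direction, no classifier improves the linear dependence on $d$ by more than a logarithm. Third, among noise densities that are positive and $C^2$ off the origin, only the Laplace densities make the conditional risk converge in mean faster than $m^{-2/d}$ for all two-point signals.

## 1 Introduction and Model

Let $(X,\theta)$ consist of a pattern $X\in\mathbb R^d$ and its class $\theta\in\{1,2\}$. **We assume $d\ge3$ throughout.** The classes have prior probabilities $p_1,p_2$ and densities $f_1,f_2$. We put
$$f=p_1f_1+p_2f_2,\qquad \eta=p_2f_2/f,\qquad F(x,\rho)=P(|X-x|\le\rho),$$
where $|\cdot|$ is the Euclidean norm. The Bayes risk is denoted by $R^\star$.

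### 1.1 Nearest Neighbor Procedure and Laplace Noise

The training sequence consists of $m$ independent copies of $(X,\theta)$, independent of $(X,\theta)$. Let $d_{m,k}(x)$ be the distance from $x$ to the $k$-th nearest training pattern, and let $d_m=d_{m,1}$. The nearest neighbor rule returns the class $\theta'$ of the training pattern closest to $X$.

#### 1.1.1 Definition

The conditional risks are
$$R_m(x)=P(\theta'\ne\theta\mid X=x),\qquad R_\infty(x)=2\eta(x)(1-\eta(x)).$$
Their expectations are $R_m$ and $R_\infty$. We also use
$$\Lambda_m=E\,|R_m(X)-R_\infty(X)|\ \ge\ |R_m-R_\infty|.$$

#### 1.1.2 Definition

Let $Z$ be standard normal in $\mathbb R^d$, and let $W$ be an independent standard exponential variable. We call $Y=\sqrt{2W}\,Z$ *Laplace noise*. In the *Laplace model*,
$$X=S+Y,$$
where the *signal* $S$ and the class $\theta$ have an arbitrary joint distribution, and $Y$ is independent of $(S,\theta)$.

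The law of $Y$ is the isotropic multivariate Laplace distribution [12]. Its coordinates have density $e^{-|y|}/2$. They are uncorrelated but not independent. Whatever the signal, $X$ has a positive density on all of $\mathbb R^d$. Other noise scales reduce to this one by rescaling the signal.

#### 1.1.3 Definition

The covering number $\mathcal N(\varepsilon,A)$ is the least number of open balls of radius $\varepsilon$ that cover $A$. We put
$$e_m(A)=\min\Big\{1,\ \inf_{\varepsilon>0}\Big(\varepsilon^2+\frac{d\,\mathcal N(\varepsilon,A)}m\Big)\Big\}.$$

Let $L\ge1$ and $s>0$. A nonempty compact set $A$ is *$(L,s)$-homogeneous* if the following hold for every $a\in A$.

(i) For $0<\varepsilon\le r$, every subset of $\{b\in A:|b-a|\le r\}$ with mutual distances at least $\varepsilon$ has at most $L(r/\varepsilon)^s$ points.

(ii) For $0<r\le1$, there is $b\in A$ with $r/L\le|b-a|\le r$.

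### 1.2 Literature Review

Cover and Hart [6] identified $R_\infty$, and Cover [5] obtained the rate $m^{-2}$ on the line under regularity conditions. The rate $m^{-2/d}$ was derived heuristically by Fukunaga and Hummels [8]. Psaltis, Snapp and Venkatesh [16], [18] proved complete expansions for smooth problems with bounded support. Noh, Zhang and Lee [15] adapt the metric to reduce the leading coefficient.

Kulkarni and Posner [14] bounded nearest neighbor distances by covering numbers of the support. Rizk [17] expanded $R_m(x)$ for unbounded support and met divergent integrals when averaging over $x$. For a posterior that is Hölder continuous of order $\alpha\le1$, he also gave the bound
$$R_m\le R_\infty+\text{const}\cdot\big[(Ed_m)^\alpha+(Ed_m^2)^\alpha\big].\tag{1.2.1}$$
In [17, Section 5.6] he raised the question of covering numbers for unbounded support, and estimated $Ed_m$ directly for normal and exponential distributions.

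Later bounds adapt to the doubling dimension of the space [10] or to the local dimension of the distribution [13]. Unbounded support is treated in [9] and, for matching estimators, by Viel [20]. The dimension in these results is that of the observed pattern, which equals $d$ in our model. Chaudhuri and Dasgupta [4] express risk bounds through averages of $\eta$ over balls. We control such averages for every signal distribution.

Our starting point is classical: the ratio of two solutions of $\Delta u=u$ has a weighted mean value property. Such properties were studied by Bose [2]; see also [11]. Stanford [19] showed that for an integrable weight, a bounded function with this property on all balls is constant. In our model the property can fail on balls that meet the support of the signal, and we estimate the effect of this failure.

### 1.3 Results of the Work

Chapter 2 shows that in the Laplace model
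$$\Lambda_m\le P\big(d_m(X)>|X-S|\big).$$
Thus the nearest neighbor only has to be as close to $X$ as the signal of $X$ is.

Chapter 3 deduces that $\Lambda_m\le14\,e_m(A)$ for signals in a bounded set $A$ (Theorem 3.2.1). This cannot be obtained from (1.2.1), because $Ed_m\ge\frac17\sqrt d\,m^{-1/d}$ in the model. We also bound the excess of the $k$ nearest neighbor risk over $R^\star$. We know of no earlier nearest neighbor bound whose exponent depends only on the dimension of the signal in the presence of fixed, full-dimensional noise.

Chapter 4 contains the lower bounds.

* If $A$ is $(L,s)$-homogeneous and $d\ge s+3$, then
$$c\,e_m(A)\le\sup\,(R_m-R_\infty)\le14\,e_m(A),$$
with $c>0$ depending only on $L$ and $s$ (Theorem 4.1.3). The supremum is taken, for each $m$, over Laplace models with signal in $A$.
* For two-point signals of unknown direction, every classifier needs a sample of order at least $d/\log d$ to beat guessing by a fixed margin (Theorem 4.2.1).
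* If the noise density is positive and $C^2$ off the origin and is not a rescaled Laplace density, then some two-point signal has $\liminf m^{2/d}\Lambda_m>0$ (Theorem 4.3.2).

### 1.4 The Finite Sample Risk

Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $\omega$ be the area of this sphere. Define
$$q(x,\rho)=P(\theta=2\mid |X-x|=\rho)=\frac{p_2\,Ef_2(x+\rho\xi)}{Ef(x+\rho\xi)}.$$
Up to the factor $p_2$, this is the function $q_\circ$ of [17, 2.1.1 and 2.1.7]. The next lemma restates Rizk's integral formula. It holds whenever $f>0$.

#### 1.4.1 Lemma

$$R_m(x)-R_\infty(x)=(1-2\eta(x))\,\big(Eq(x,d_m(x))-\eta(x)\big).$$

**Proof:** Given their distances from $x$, the training patterns have independent classes, and a pattern at distance $\rho$ has class 2 with probability $q(x,\rho)$. Hence $\bar q=P(\theta'=2\mid X=x)$ equals $Eq(x,d_m(x))$. Given $X$, the classes $\theta$ and $\theta'$ are independent. Therefore $R_m(x)=\eta(x)(1-\bar q)+(1-\eta(x))\bar q$, and we subtract $R_\infty(x)$. ∎

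## 2 The Evaluation of $R_m(x)$ for Laplace Noise

In this chapter we compute the distribution of a training signal, given the distance of its pattern from $x$.

### 2.1 The Laplace Density

Write $Y=T\xi$, where $T=|Y|$ is independent of $\xi$. The density of $Y$ is
$$G(y)=\int_0^\infty e^{-w}(4\pi w)^{-d/2}e^{-|y|^2/(4w)}\,dw.\tag{2.1.1}$$
Its Fourier transform is $1/(1+|z|^2)$, so $\Delta G=G$ off the origin. We write $G(t)$ for its value at $|y|=t$, and put
$$G_0(t)=\frac{t^{2-d}}{(d-2)\omega},\qquad \lambda(t)=-\frac{G'(t)}{G(t)},\qquad \Phi(t)=Ee^{t\xi_1}.$$

#### 2.1.1 Lemma

For $t>0$ the following hold.

(i) $G(t)\le G_0(t)$, and $t^{d-2}G(t)$ is decreasing.

(ii) $0<\lambda(t)\le1+(d-2)/t$, and for every $h\in\mathbb R^d$,
$$\frac{G(t)}{G(t\xi+h)}\le\exp\Big\{\lambda(t)\Big(\langle\xi,h\rangle+\frac{|h|^2}{2t}\Big)\Big\}.$$

(iii) $\Phi$ is increasing and $\Phi(t)\le e^{t^2/(2d)}$. Consequently $P(|\xi_1|>t)\le2e^{-dt^2/2}$.

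**Proof:** (i) The substitution $w=t^2/(4v)$ gives
$$G(t)=\frac{G_0(t)}{\Gamma(d/2-1)}\int_0^\infty v^{d/2-2}e^{-v}e^{-t^2/(4v)}\,dv.$$

(ii) With $\alpha=d/2-1$ we have $G(t)=(2\pi)^{-d/2}t^{-\alpha}K_\alpha(t)$, where
$$K_\alpha(t)=\int_0^\infty e^{-t\cosh z}\cosh(\alpha z)\,dz$$
is the modified Bessel function. The recurrence formulas [21, §3.71] give
$$\lambda(t)=\frac{K_{\alpha+1}(t)}{K_\alpha(t)}=\frac{2\alpha}t+\frac{K_{\alpha-1}(t)}{K_\alpha(t)}.$$
The last quotient is at most 1, since $|\alpha-1|\le\alpha$.

By (2.1.1), $z\mapsto G(\sqrt z)$ is the Laplace transform of a positive measure, so its logarithm is convex. The tangent inequality at $z=t^2$ is the second assertion.

(iii) We have $\Phi(t)=E\cosh(t\xi_1)$ and
$$E\xi_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Summing the series bounds $\Phi$, and Markov's inequality gives the tail bound. ∎

The next formula is a case of the classical addition theorem for Bessel functions [21, Chapter XI]. We include a proof.

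#### 2.1.2 Lemma

If $|x-a|=t$, then $|a+Y-x|$ has the density
$$\rho\longmapsto\omega\rho^{d-1}\,G(\max\{t,\rho\})\,\Phi(\min\{t,\rho\}).\tag{2.1.2}$$

**Proof:** The density is $\omega\rho^{d-1}EG(x-a+\rho\xi)$.

Suppose $\Delta u=u$ on a ball with center $y$. By the divergence theorem, the spherical mean $v(r)=Eu(y+r\xi)$ satisfies
$$r^{d-1}v'(r)=\int_0^r z^{d-1}v(z)\,dz,\qquad v(0)=u(y).$$
This Volterra equation determines $v$. The case $u(x)=e^{x_1}$ shows that its solution is $v=u(y)\Phi$. Applied to $G$, this proves (2.1.2) for $\rho<t$.

For an independent copy $\xi'$ of $\xi$ we have $EG(x-a+\rho\xi)=EG(t\xi'+\rho\xi)$. This is symmetric in $t$ and $\rho$, which gives the case $\rho>t$. ∎

Let $Q(t,\cdot)$ be the distribution function of (2.1.2), and put $\gamma(\rho)=Q(\rho,\rho)$.

#### 2.1.3 Corollary

For $\rho>0$,
$$Q(t,\rho)=\gamma(\rho)\,G(t)/G(\rho)\qquad(t\ge\rho),\tag{2.1.3}$$
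$$\gamma(\rho)\le Q(t,\rho)\le\frac{t^2}{d(d-2)}+\frac{\rho^2-t^2}{2(d-2)}\qquad(0\le t\le\rho),\tag{2.1.4}$$
$$\gamma(\rho)\ge\frac{P(T\le\rho)}{2d}.\tag{2.1.5}$$
In particular, $P(T\le\rho)=Q(0,\rho)\le\rho^2/(2(d-2))$.

**Proof:** Integration of (2.1.2) gives (2.1.3). For $t\le\rho$ it gives $1-Q(t,\rho)=\Phi(t)P(T>\rho)$. This increases with $t$, which proves the lower bound in (2.1.4).

By Newton's theorem, $EG_0(|x-a+r\xi|)=G_0(\max\{t,r\})$. Since $G\le G_0$,
$$Q(t,\rho)\le\int_0^\rho\omega r^{d-1}G_0(\max\{t,r\})\,dr.$$
This is the upper bound in (2.1.4).

Finally, $\gamma(\rho)=P(T\le2\rho\xi_1)\ge P(T\le\rho\xi_1)$. The function
$$P(T\le r)=E\big(1-e^{-r^2/(2|Z|^2)}\big)$$
is concave in $r^2$ and vanishes at 0. Hence $P(T\le c\rho)\ge c^2P(T\le\rho)$ for $0\le c\le1$. Since $E\max\{\xi_1,0\}^2=1/(2d)$, we obtain (2.1.5). ∎

### 2.2 The Conditional Risk

Let $\nu$ be the law of $S$, so that $f=G*\nu$. We consider points $x$ with $f(x)<\infty$, which excludes only a null set.

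Let $\pi_x$ be the law of $(S,\theta)$ given $X=x$, and let $\pi_{x,\rho}$ be its law given $|X-x|=\rho$. Define
$$u_\rho(t)=\min\Big\{1,\ \frac{G(\rho)\Phi(t)}{\Phi(\rho)G(t)}\Big\}.$$
This function is nondecreasing in $t$ and equals 1 for $t\ge\rho$.

#### 2.2.1 Lemma

The density of $\pi_{x,\rho}$ with respect to $\pi_x$ is proportional to $u_\rho(|x-S|)$. Moreover,
$$|q(x,\rho)-\eta(x)|\le\pi_x(|x-S|<\rho).\tag{2.2.1}$$

**Proof:** Put $t=|x-S|$. By Bayes' formula, $\pi_x$ weights the law of $(S,\theta)$ by $G(t)$. By Lemma 2.1.2, $\pi_{x,\rho}$ weights it by
$$G(\max\{t,\rho\})\Phi(\min\{t,\rho\})=\Phi(\rho)\,u_\rho(t)\,G(t).$$
This proves the first assertion.

Since $u_\rho\le1$, both $\pi_x$ and $\pi_{x,\rho}$ dominate the measure $u_\rho\pi_x$. Their values on any event therefore differ by at most
$$1-\int u_\rho\,d\pi_x\le\pi_x(t<\rho).$$
We apply this to the event $\theta=2$. ∎

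#### 2.2.2 Theorem

In the Laplace model,
$$\Lambda_m\le P(d_m(X)>T).$$

**Proof:** The training sequence is independent of $(X,S)$. Lemma 1.4.1 and (2.2.1) therefore give
$$|R_m(x)-R_\infty(x)|\le P\big(|X-S|<d_m(X)\mid X=x\big).$$
We average over $x$. ∎

## 3 Risk and Covering Numbers

In this chapter we bound the probability that the ball with center $X$ and radius $T$ contains too few training patterns.

### 3.1 The Ball through the Signal

#### 3.1.1 Lemma

If $8\varepsilon^2\le1$, $|h|\le2\varepsilon$ and $t\ge4\varepsilon\sqrt{d-2}$, then
$$E\max\Big\{1,\frac{G(t)}{G(t\xi+h)}\Big\}^2\le6.$$

**Proof:** We have $|h|\le1/\sqrt2$ and $|h|/t\le1/(2\sqrt{d-2})$. With $\lambda=\lambda(t)$, Lemma 2.1.1(ii) gives
$$\lambda|h|\le\tfrac12\big(\sqrt2+\sqrt{d-2}\big)\le\sqrt{d/2}.$$
By parts (ii) and (iii) of that lemma,
$$E\Big(\frac{G(t)}{G(t\xi+h)}\Big)^2\le\exp\Big\{\frac{\lambda|h|^2}t+\frac{2\lambda^2|h|^2}d\Big\}\le\exp\Big\{\frac{\sqrt2+1}4+1\Big\}<5.$$
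Now use $\max\{1,z\}^2\le1+z^2$. ∎

#### 3.1.2 Lemma

In the Laplace model, for every bounded Borel set $A$, every $\varepsilon>0$ and $1\le k\le m$,
$$P(d_{m,k}(X)>T)\le P(S\notin A)+8\varepsilon^2+\frac{14\,kd\,\mathcal N(\varepsilon,A)}m.$$

**Proof:** We may assume $8\varepsilon^2\le1$. Put $t_0=4\varepsilon\sqrt{d-2}$. By Corollary 2.1.3, $P(T<t_0)\le8\varepsilon^2$.

The variable $F(x,d_{m,k}(x))$ is distributed as the $k$-th of $m$ uniform order statistics. Its second moment is $k(k+1)/((m+1)(m+2))$. Markov's inequality gives
$$P(d_{m,k}(x)>t)\le\frac{2k^2}{m^2F(x,t)^2}.\tag{3.1.1}$$

Partition $A$ into at most $\mathcal N(\varepsilon,A)$ Borel cells of diameter at most $2\varepsilon$. Fix a cell $C$ with $w=\nu(C)>0$. Condition on $S=a\in C$ and $T=t\ge t_0$, so that $X=a+t\xi$. By (2.1.3) and (2.1.4),
$$F(X,t)=\int Q(|X-b|,t)\,\nu(db)\ge\gamma(t)\int_C\min\Big\{1,\frac{G(t\xi+a-b)}{G(t)}\Big\}\,\nu(db).$$

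Apply Jensen's inequality to $z\mapsto z^{-2}$ and the probability measure $\nu/w$ on $C$. Then take the expectation over $\xi$ and use Lemma 3.1.1. This gives
$$E\big[F(X,t)^{-2}\mid S=a,\,T=t\big]\le\frac6{w^2\gamma(t)^2}.$$

Write $H(t)=P(T\le t)$. By (3.1.1) and (2.1.5),
$$P(d_{m,k}(X)>T\mid S=a,\,T=t)\le\min\Big\{1,\frac{z^2}{H(t)^2}\Big\},\qquad z=\frac{\sqrt{48}\,kd}{mw}.$$
The variable $H(T)$ is uniform and independent of $S$, and $\int_0^1\min\{1,z^2/u^2\}\,du\le2z$. Hence
$$P\big(d_{m,k}(X)>T,\ S\in C,\ T\ge t_0\big)\le2zw\le\frac{14\,kd}m.$$
Summing over the cells finishes the proof. ∎

### 3.2 A Bound for the Risk

#### 3.2.1 Theorem

In the Laplace model, for every bounded Borel set $A$, every $\varepsilon>0$ and every $m\ge1$,
$$|R_m-R_\infty|\le\Lambda_m\le P(S\notin A)+8\varepsilon^2+\frac{14\,d\,\mathcal N(\varepsilon,A)}m.$$
If $S\in A$ almost surely, then $\Lambda_m\le14\,e_m(A)$. If $S$ takes at most $n$ values, then $\Lambda_m\le14\,dn/m$.

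**Proof:** Combine Theorem 2.2.2 with Lemma 3.1.2 for $k=1$. The second assertion also uses $\Lambda_m\le1$. For the last one, let $\varepsilon\to0$. ∎

#### 3.2.2 Corollary

In the Laplace model with signal in a bounded Borel set $A$, the risk $R_{m,k}$ of the majority vote among the $k$ nearest neighbors satisfies
$$R_{m,k}-R^\star\le\frac1{\sqrt k}+16\varepsilon^2+\frac{28\,kd\,\mathcal N(\varepsilon,A)}m.$$
If $\mathcal N(\varepsilon,A)\le L\varepsilon^{-s}$ for $\varepsilon\le1$ and $m\ge d$, then $k=\lceil(m/d)^{4/(s+6)}\rceil$ gives
$$R_{m,k}-R^\star\le(17+56L)\,(d/m)^{2/(s+6)}.$$

**Proof:** Let $\hat\eta(x)$ be the proportion of class 2 among the $k$ neighbors. Given the distances, it has mean $k^{-1}\sum_{j\le k}q(x,d_{m,j}(x))$ and variance at most $1/(4k)$. By (2.2.1),
$$E|\hat\eta(X)-\eta(X)|\le\frac1{2\sqrt k}+P(d_{m,k}(X)>T).$$
The excess risk is at most twice the left side [7, Theorem 2.2]. Apply Lemma 3.1.2. For the last assertion take $\varepsilon=(d/m)^{1/(s+6)}$. ∎

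#### 3.2.3 Remark

The nearest neighbor itself remains far away. Given $S$, the training sequence and a value $W\ge1$, the density of $X$ is at most $(4\pi)^{-d/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. For $r=\frac12\sqrt d\,m^{-1/d}$, a union bound therefore gives
$$P(d_m(X)\le r\mid W\ge1)\le(e/8)^{d/2}<\tfrac15.$$
Hence $Ed_m(X)\ge\frac17\sqrt d\,m^{-1/d}$ for every signal. The correction term in (1.2.1) thus cannot decay faster than $m^{-1/d}$.

## 4 Lower Bounds

In this chapter we show that the order in Theorem 3.2.1 is attained on homogeneous sets. We then consider other classifiers and other noise distributions.

### 4.1 The Case of Homogeneous Sets

We label a finite set at random, a standard device for lower bounds [7, Chapter 7]. The difficulty is that $R_m(x)-R_\infty(x)$ may be negative, so contributions from different regions could cancel. The next lemma excludes this after averaging over the labels.

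Let $S$ be uniform on a finite set $D$. For $b\in D$, write $\pi_x(b)$ and $\pi_{x,\rho}(b)$ for the probabilities of $S=b$. Put
$$\delta(x,\rho)=\sum_{b\in D}\pi_x(b)^2-\sum_{b\in D}\pi_x(b)\,\pi_{x,\rho}(b).$$

#### 4.1.1 Lemma

We have $\delta\ge0$. The average of $R_m-R_\infty$ over all labellings $\ell:D\to\{1,2\}$, with $\theta=\ell(S)$, equals $\frac12E\,\delta(X,d_m(X))$.

**Proof:** Since $S$ is uniform, $\pi_x(b)$ is a decreasing function of $|x-b|$. The weight $u_\rho(|x-b|)$ is nondecreasing. By Chebyshev's association inequality, weighting $\pi_x$ by $u_\rho$ cannot increase the mean of $b\mapsto\pi_x(b)$. By Lemma 2.2.1, this says that $\delta\ge0$.

Let $S'$ be the signal of the nearest neighbor. Let $S^*$ be a conditionally independent copy of $S$ given $X$. Then
$$R_m=P(\ell(S)\ne\ell(S')),\qquad R_\infty=P(\ell(S)\ne\ell(S^*)).$$
The average of their difference is $\frac12[P(S=S^*)-P(S=S')]$. Conditioning on $X$ and $d_m(X)$ gives the assertion. ∎

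#### 4.1.2 Lemma

For every $L$ and $s$ there is $c_1=c_1(L,s)>0$ with the following property. Let $A\subset\mathbb R^d$ be $(L,s)$-homogeneous, let $d\ge s+3$ and $0<\varepsilon\le1/L$, and suppose
$$m\le c_1\,d\,\mathcal N(\varepsilon,A)/\varepsilon^2.$$
Then some Laplace model with signal in $A$ has $R_m-R_\infty\ge c_1\varepsilon^2$.

**Proof:** Let $D$ be a maximal subset of $A$ with mutual distances at least $\varepsilon$. It has $n\ge\mathcal N(\varepsilon,A)$ points. Let $S$ be uniform on $D$.

Fix $a\in D$, and put $r_b=|b-a|/\varepsilon\ge1$ for $b\in D\setminus\{a\}$. All constants below depend only on $L$ and $s$.

*(i) Consequences of homogeneity.* By Definition 1.1.3(ii), some point of $A$ has distance between $\varepsilon$ and $L\varepsilon$ from $a$. This point is at distance less than $\varepsilon$ from a point of $D$, which cannot be $a$. Hence
$$\min_{b\ne a}r_b\le2L.\tag{4.1.1}$$
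By Definition 1.1.3(i),
$$\sum_{b\ne a}r_b^{-s-1}=(s+1)\int_1^\infty\#\{b\ne a:r_b\le r\}\,r^{-s-2}\,dr\le L(s+1).\tag{4.1.2}$$
For $y>0$ the expression $(1+y/p)^{p/2}$ increases with $p$. Since $d-2\ge s+1$, it follows that for all $z>0$,
$$\sum_{b\ne a}\Big(1+\frac{r_b^2}{z(d-2)}\Big)^{-(d-2)/2}\le\sum_{b\ne a}\Big(\frac{z(s+1)}{r_b^2}\Big)^{(s+1)/2}\le C_1z^{(s+1)/2}.\tag{4.1.3}$$

*(ii) A set of favorable patterns.* Let $\kappa\in(0,1]$. Write $t=|x-a|$ and $t_b=|x-b|$. Call $x$ *good for $a$* if
$$0<t\le\kappa\varepsilon\sqrt{d-2}\quad\text{and}\quad|\langle x-a,b-a\rangle|\le\tfrac14|b-a|^2\ \text{ for all }b\in D.$$
For such $x$ and $b\ne a$,
$$t^2+\tfrac12r_b^2\varepsilon^2\le t_b^2\le t^2+\tfrac32r_b^2\varepsilon^2.\tag{4.1.4}$$

Condition on $S=a$ and on a value of $T$ that satisfies the first requirement. By Lemma 2.1.1(iii) and (4.1.2), the second requirement fails with probability at most
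$$2\sum_{b\ne a}e^{-r_b^2/(32\kappa^2)}\le C_2\kappa^{s+1}.$$
Fix $\kappa$ so small that $C_2\kappa^{s+1}\le\frac12$ and $C_1(2\kappa^2)^{(s+1)/2}\le\frac13$. We have
$$P\big(T\le\kappa\varepsilon\sqrt{d-2}\big)\ge P(|Z|^2\le2d)\,P\Big(W\le\frac{\kappa^2\varepsilon^2}{12}\Big)\ge\frac{\kappa^2\varepsilon^2}{48}.$$
Since $a$ was arbitrary,
$$P(X\text{ is good for }S)\ge\kappa^2\varepsilon^2/96.\tag{4.1.5}$$

*(iii) The posterior at a good pattern.* Let $x$ be good for $a$. Lemma 2.1.1(i), (4.1.4) and (4.1.3) with $z=2\kappa^2$ give
$$\sum_{b\ne a}\frac{G(t_b)}{G(t)}\le\sum_{b\ne a}\Big(\frac t{t_b}\Big)^{d-2}\le\frac13.$$
Thus $p=\pi_x(a)\ge\frac34$.

Let $t'=\min_{b\ne a}t_b$, attained at $a'$. By (4.1.1) and (4.1.4),
$$t^2<t'^2\le t^2+6L^2\varepsilon^2\le7L^2(d-2)\varepsilon^2.\tag{4.1.6}$$
For $\rho>t'$, Lemma 2.1.2 gives
$$\frac{\pi_{x,\rho}(a)}{\pi_{x,\rho}(a')}=\frac{\Phi(t)}{\Phi(t')}\le1.$$
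Hence $p'=\pi_{x,\rho}(a)\le\frac12$, and
$$\delta(x,\rho)\ge p^2-\big[pp'+(1-p)(1-p')\big]\ge\frac9{16}-\frac12=\frac1{16}\qquad(\rho>t').\tag{4.1.7}$$

*(iv) The probability that $d_m(x)>t'$.* By (2.1.3),
$$nF(x,t')=Q(t,t')+\gamma(t')\sum_{b\ne a}\frac{G(t_b)}{G(t')}.$$
By (2.1.4) and (4.1.6),
$$Q(t,t')\le\frac{\varepsilon^2}d+\frac{3L^2\varepsilon^2}{d-2}\le\frac{10L^2\varepsilon^2}d,\qquad \gamma(t')\le\frac{7L^2\varepsilon^2}d.$$

In the sum, at most $L(5L)^s$ terms have $r_b\le5L$, and each is at most 1. For $r_b>5L$, (4.1.4) and (4.1.6) give $t_b^2-t'^2\ge r_b^2\varepsilon^2/4$. For these terms, Lemma 2.1.1(i) yields
$$\frac{G(t_b)}{G(t')}\le\Big(1+\frac{r_b^2}{28L^2(d-2)}\Big)^{-(d-2)/2}.$$
By (4.1.3) the sum is bounded by a constant. Therefore
$$F(x,t')\le\frac{C_3\varepsilon^2}{nd}.$$
If $c_1\le1/(2C_3)$, our assumption on $m$ gives
$$P(d_m(x)>t')\ge1-mF(x,t')\ge\tfrac12.$$

*(v) Conclusion.* Since $\delta\ge0$ everywhere, (4.1.5), (4.1.7) and step (iv) show that
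$$\tfrac12E\,\delta(X,d_m(X))\ge\frac12\cdot\frac1{16}\cdot\frac12\cdot\frac{\kappa^2\varepsilon^2}{96}=\frac{\kappa^2\varepsilon^2}{6144}.$$
By Lemma 4.1.1, some labelling has at least this value of $R_m-R_\infty$. Take $c_1=\min\{1/(2C_3),\kappa^2/6144\}$. ∎

#### 4.1.3 Theorem

Let $A\subset\mathbb R^d$ be $(L,s)$-homogeneous, and let $d\ge s+3$. For every $m\ge1$,
$$c\,e_m(A)\le\sup\,(R_m-R_\infty)\le\sup\Lambda_m\le14\,e_m(A).$$
The suprema run over all Laplace models with signal in $A$, and $c>0$ depends only on $L$ and $s$.

**Proof:** The upper bound is Theorem 3.2.1.

For the lower bound put $\varepsilon_0^2=e_m(A)/2$. The definition of $e_m(A)$ gives $d\,\mathcal N(\varepsilon_0,A)/m\ge\varepsilon_0^2$. Let $\varepsilon=\varepsilon_0\min\{\sqrt{c_1},1/L\}$. Then $\varepsilon\le1/L$ and
$$\frac{c_1d\,\mathcal N(\varepsilon,A)}{\varepsilon^2}\ge\frac{d\,\mathcal N(\varepsilon_0,A)}{\varepsilon_0^2}\ge m.$$
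Lemma 4.1.2 gives the result with $c=\frac12c_1\min\{c_1,L^{-2}\}$. ∎

#### 4.1.4 Example

The cube $A=[0,1]^s\times\{0\}^{d-s}$ is $(3^s,s)$-homogeneous. Its covering numbers have order $\varepsilon^{-s}$ for $\varepsilon\le1$. Hence, for all $d\ge s+3$ and all $m$,
$$\sup\,(R_m-R_\infty)\asymp\min\big\{1,(d/m)^{2/(s+2)}\big\},$$
with constants depending only on $s$.

#### 4.1.5 Remark

Some restriction on $s$ is necessary. For a signal in a bounded set $A$, we have $f\ge G(\operatorname{diam}A+2)$ within distance 2 of $A$. The ball with center $X$ and radius $T$ contains a ball of radius $\min\{T,1\}$ with $S$ on its boundary. Thus $F(X,T)\ge c'\min\{T,1\}^d$, where $c'>0$ depends only on $d$ and $A$.

Theorem 2.2.2 and the bound $P(T\le t)\le t^2/2$ now give $\sup\Lambda_m=O(m^{-2/d})$. The lower bound therefore fails for cubes with $s>d-2$. We do not treat the cube with $s=d-2$.

### 4.2 The Case of Arbitrary Classifiers

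For a unit vector $v$, consider the Laplace model with equal priors in which $S=-v$ for class 1 and $S=v$ for class 2. The sign of $\langle X,v\rangle$ errs with probability $1/(2e)$, so $R_\infty\le2R^\star\le1/e$. Theorem 3.2.1 gives
$$R_m\le\frac1e+\frac{28d}m\qquad\text{for every }v.$$
A sample of order $d$ thus suffices for the nearest neighbor rule to beat guessing by a fixed margin. The next theorem shows that no rule can save more than a logarithmic factor.

#### 4.2.1 Theorem

For every classifier based on $m$ training pairs, there is a unit vector $v$ for which its risk in this model is at least
$$\frac12-4\sqrt{\frac{m(1+\log m)}d}.$$

**Proof:** Choose $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Reveal to the classifier the exponential variables $W,W_1,\dots,W_m$ of the test and training patterns. This cannot increase the least average risk. Put
$$\sigma^2=2W,\qquad \tau^{-2}=\sum_{i\le m}(2W_i)^{-1}.$$

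Change the sign of the training patterns of class 1. The mean of the resulting patterns, with weights proportional to $1/W_i$, is sufficient for $v$. It has law $N(v,\tau^2I)$. The task is thus to distinguish the two laws $P_\pm$ of
$$(U,U')=(v/\tau+Z,\ \pm v/\sigma+Z'),$$
where $Z$ and $Z'$ are independent standard normal vectors.

Let $P_0$ be the product of the marginal laws of $U$ and $U'$, which are the same for both signs. Under all three laws, the $d$ coordinate pairs are independent. Put $\alpha=1/(\tau\sqrt d)$ and $\beta=1/(\sigma\sqrt d)$. For one pair, the density of $P_\pm$ with respect to $P_0$ is
$$\frac{\cosh(\alpha U_j\pm\beta U'_j)}{\cosh(\alpha U_j)\cosh(\beta U'_j)}=1\pm\tanh(\alpha U_j)\tanh(\beta U_j').$$

We have
$$E\tanh^2(\alpha U_j)\le\min\{1,\alpha^2(1+\alpha^2)\}\le2\alpha^2,$$
and likewise for $\beta$. The $\chi^2$ divergence of one pair, and hence its Kullback–Leibler divergence, is at most $4\alpha^2\beta^2$. Summing over coordinates and using Pinsker's inequality gives
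$$\mathrm{TV}(P_\pm,P_0)\le\frac{\sqrt{2/d}}{\tau\sigma}.$$

The conditional error is at least $\frac12(1-\mathrm{TV}(P_+,P_-))$. The average risk is therefore at least
$$\tfrac12-\sqrt{2/d}\;E\tau^{-1}\,E\sigma^{-1}.$$
Here $E\sigma^{-1}=\sqrt{\pi/2}$. Splitting the sum according to whether $W_i>1/m$, we obtain
$$\sqrt2\,E\tau^{-1}\le\big(mE[W^{-1};W>1/m]\big)^{1/2}+mE[W^{-1/2};W\le1/m]\le3\sqrt{m(1+\log m)}.$$
Since $3\sqrt{\pi/2}<4$, the bound holds on average over $v$, and so for some $v$. ∎

### 4.3 The Case of Other Noise Distributions

We now replace $Y$ by independent noise with a probability density $\varphi$ that is positive and twice continuously differentiable on $\mathbb R^d\setminus\{0\}$. No symmetry is assumed. Put $V=\Delta\varphi/\varphi$.

The proof of the next lemma uses a standard argument on isolated singularities; compare [3].

#### 4.3.1 Lemma

If $V$ is constant, then $\varphi(x)=\kappa^dG(\kappa x)$ for some $\kappa>0$.

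**Proof:** Let $V\equiv c$. The function $\varphi+|c|\,G_0*\varphi$ is nonnegative and superharmonic off the origin. Such a function extends superharmonically across a point, and the negative Laplacian of a superharmonic function is a nonnegative measure [1, Chapters 4 and 5].

Off the origin this measure has density $(|c|-c)\varphi$. Hence, in the sense of distributions,
$$-\Delta\varphi+c\varphi=\alpha\delta_0\qquad\text{for some }\alpha\ge0,$$
where $\delta_0$ is the unit mass at 0.

Taking Fourier transforms gives $(|z|^2+c)\hat\varphi(z)=\alpha$. At $z=0$ we find $\alpha=c$. Since $\hat\varphi$ does not vanish near 0, we must have $c>0$. Thus $\hat\varphi(z)=c/(c+|z|^2)$, and we take $\kappa=\sqrt c$. ∎

#### 4.3.2 Theorem

For a noise density $\varphi$ as above, exactly one of the following holds.

(i) $\varphi$ is a rescaled Laplace density, and $\Lambda_m\le28d/m$ for every two-point signal and every $m$.

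(ii) Some two-point signal has $\liminf_{m\to\infty}m^{2/d}\Lambda_m>0$.

**Proof:** The alternatives exclude each other, since $d\ge3$. If $V$ is constant, (i) follows from Lemma 4.3.1 and Theorem 3.2.1.

Otherwise choose $b$ and $x_0\notin\{0,b\}$ with $V(x_0)\ne V(x_0-b)$. Let $f_1=\varphi$ and $f_2=\varphi(\cdot-b)$, with positive priors such that $\eta(x_0)\ne\frac12$. For $x\notin\{0,b\}$, Taylor's formula gives, as $\rho\to0$,
$$q(x,\rho)-\eta(x)=g(x)\rho^2+o(\rho^2),\qquad F(x,\rho)\sim\frac{\omega f(x)}d\rho^d,$$
where
$$g(x)=\eta(x)(1-\eta(x))\,\frac{V(x-b)-V(x)}{2d}.$$

The variable $F(x,d_m(x))$ has density $m(1-u)^{m-1}$ on $(0,1)$, and $q$ is bounded. Lemma 1.4.1 and dominated convergence yield the familiar leading term (compare [8], [16]):
$$m^{2/d}\big(R_m(x)-R_\infty(x)\big)\longrightarrow(1-2\eta(x))\,g(x)\,\Gamma\Big(1+\frac2d\Big)\Big(\frac d{\omega f(x)}\Big)^{2/d}.$$
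The limit is nonzero in a neighborhood of $x_0$. Fatou's lemma gives (ii). ∎

#### 4.3.3 Example

Let $\varphi$ be the standard normal density, and take $f_1=\varphi$, $f_2=\varphi(\cdot-b)$ with $b\ne0$ and equal priors. Here $V(x)=|x|^2-d$, so the preceding limit is nonzero whenever $|x|\ne|x-b|$. Moreover,
$$\frac{q(x,\rho)}{1-q(x,\rho)}=\frac{\eta(x)}{1-\eta(x)}\cdot\frac{\Phi(\rho|x-b|)}{\Phi(\rho|x|)}.$$
Thus $q-\eta$ has the sign of $1-2\eta$, and Lemma 1.4.1 gives $R_m-R_\infty=\Lambda_m$.

For these two normal classes, $R_m-R_\infty$ is therefore at least of order $m^{-2/d}$. If the variance of each pattern is instead drawn from an exponential distribution, then $|R_m-R_\infty|\le28d/m$.
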